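# The Price of Breaking Posterior Symmetries in Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factors in a low-rank model $X=AB^\top$ are not identifiable. De, Salehi and Gorodetsky proposed to speed up Markov chain Monte Carlo (MCMC) by breaking the resulting posterior symmetries with non-zero Gaussian prior means. We prove a limit on this approach that applies to every prior with an accurate posterior. For samplers that update one factor at a time, the reflection symmetry left in the posterior, multiplied by the Monte Carlo error for the *identifiable* matrix $X$, is bounded below by an explicit isoperimetric quantity. With full observations of precision $\tau$, generic non-zero means hold the squared error above a multiple of $\tau^{-2}$ for $e^{c\tau}$ steps. With zero means, Gibbs sampling reaches any inverse power of $\tau$ in polynomially many steps. Our constant is sharp in rank one, in rank two with an even number of rows, and asymptotically in every fixed rank. Tuned Gaussian means are optimal in rank one and, for equal singular values, within a factor $\pi/2$ of optimal in every rank.

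**Keywords:** matrix factorization, symmetry-breaking priors, Gibbs sampling, lower bounds, isoperimetry

## 1 Introduction

In Bayesian matrix factorization we observe noisy entries of a rank-$r$ matrix $X_*\in\mathbb R^{m\times n}$:

$$Y=\mathcal P_\Lambda(X_*+\tau^{-1/2}\Xi). \tag{1}$$

Here $\mathcal P_\Lambda$ sets the entries outside an index set $\Lambda$ to zero, and $\Xi$ has independent standard normal entries. We write the unknown as $X=AB^\top$, put a prior on $(A,B)$, and estimate the posterior mean of $X$ by an MCMC average. The likelihood is unchanged by $(A,B)\mapsto(AW,BW^{-\top})$ for invertible $W$, so only the prior can choose among equivalent factorizations. We ask what that choice must cost.

### 1.1 Related Works

Gibbs sampling for this model goes back to Salakhutdinov and Mnih (2008). De, Salehi and Gorodetsky (2020) characterize the priors with independent isotropic Gaussian columns under which no $W\ne I$ preserves the posterior. Linearly independent means on just one factor suffice. Their experiments show lower autocorrelations of factor entries, but their theorems do not quantify how much symmetry is removed or how the sampler responds. Triangular constraints play a similar role in factor analysis (Leung and Drton, 2016), where sign constraints are known to cause multimodality (Erosheva and Curtis, 2017).

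The closest sampling results concern symmetric targets. Moitra and Risteski (2020) prove fast mixing of Langevin dynamics near each of the two components of an orthogonal orbit. For a rank-one spiked model, Gheissari, Grant and Yu (2026) prove exponentially slow worst-case mixing together with fast mixing from symmetric starts. Kitagawa and Kuang (2025) bound spectral gaps for general targets with separated modes, and add moves between observationally equivalent points.

A small spectral gap need not affect estimates of $X$, because the two modes may agree about $X$. We show that a prior which favors one mode forces them to disagree, and we find the least possible disagreement. The underlying obstruction is that an orientation cannot be chosen continuously. Dym, Lawrence and Siegel (2024) prove qualitative statements of this kind for canonicalization.

### 1.2 Our Contributions

Let $R\in[0,1]$ be twice the probability that two posterior draws have opposite orientations. Zero means give $R=1$, and effective symmetry breaking requires $R\approx0$. Let $\mathcal E_T$ be the mean squared Monte Carlo error for $X$ after $T$ steps. We obtain three results.

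- Theorem 2 holds for every prior, observation set and noise level. Up to explicit terms controlled by the posterior mass far from the truth, it gives
$$R\,\mathcal E_T\ \ge\ \kappa^2(1-R)^2/\tau^2$$
with an explicit constant $\kappa$.
- Corollary 4 shows that almost every choice of prior means raises the time needed to compute the posterior mean of $X$ to high accuracy from polynomial to exponential in $\tau$.
- Theorems 5 and 6 show that $\kappa^2$ is sharp, and compute exactly how close Gaussian means on one factor come to it.

Section 2 defines these quantities, Section 3 states the results, Section 4 evaluates them in two examples, and Section 5 discusses their scope. Longer proofs are in the appendices.

## 2 Notations and Inference Setup

### 2.1 Notations

We assume $1\le r<m\le n$, and set $N=m-r$ and $d=r(m+n-r)$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. The mean length of a standard normal vector in $\mathbb R^k$ is

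$$\gamma_k=\sqrt2\,\Gamma\big(\tfrac{k+1}2\big)\big/\Gamma\big(\tfrac k2\big).$$

Thus $\gamma_1^2=2/\pi$, $\gamma_k^2<k$, and $\gamma_k^2/k\to1$. Positive constants $c,C$ may change from line to line and never depend on $\tau$ or $T$.

### 2.2 Data and Prior Models

The truth is $X_*=U\Sigma V^\top$. The matrix $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ is fixed, with $\sigma_1\ge\dots\ge\sigma_r>0$. The matrices $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ are uniformly random with orthonormal columns $u_k$ and $v_k$. We take $U,V,\Xi$ independent, and $\mathbb E$ averages over them and over any sampler.

A *prior* is any probability measure $\Pi$ on pairs $Z=(A,B)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$. It may depend on $\Lambda,\Sigma,\tau$, but not on $U,V,\Xi$. Hierarchical priors and hard constraints are allowed. The posterior is

$$\Pi_Y(dZ)\propto\exp\big(-\tfrac\tau2|Y-\mathcal P_\Lambda X|^2\big)\,\Pi(dZ),\qquad X=AB^\top,$$

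with expectation $E_Y$ and covariance $\operatorname{Cov}_Y$. We measure its inaccuracy and spread by

$$\delta=\mathbb E\,\Pi_Y\big(\|X-X_*\|\ge\sigma_r/2\big),\qquad \mathcal V=\mathbb E\,E_Y|X-E_YX|^2,$$

and assume $\mathcal V<\infty$.

A *Gaussian prior* will mean one of the form used by De et al. Its columns are independent and isotropic, with mean matrices $M_a,M_b$ and diagonal matrices of column precisions $D_a,D_b$.

### 2.3 The Posterior and its Two Basins

Define the *orientation* $s(Z)=\operatorname{sign}\det(U^\top A)$, with $\operatorname{sign}0=1$. It splits the accurate factorizations into two basins.

**Proposition 1.** *If $\|X-X_*\|<\sigma_r$, then $\det(U^\top A)\det(V^\top B)>0$. Hence two such factorizations that share $A$ or share $B$ have the same orientation.*

*Proof.* The matrix $(U^\top A)(V^\top B)^\top=U^\top XV$ is at operator distance less than $\sigma_r$ from $\Sigma$. The segment joining them consists of invertible matrices, so its determinant is positive. ∎

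With $b=E_Ys$, define the *residual symmetry* and the *disagreement between basins*:

$$R=\mathbb E(1-b^2),\qquad L=\mathbb E\,E_Y\big|E_Y[X\mid s]-E_YX\big|^2 .$$

Negating the first columns of $A$ and $B$ shows that zero-mean Gaussian priors have $R=1$ and $L=0$.

An *alternating sampler* produces, given $Y$, states $Z_1,\dots,Z_T$ that each have law $\Pi_Y$ and such that consecutive states share $A$ or share $B$. Blockwise, rowwise, columnwise and Metropolized Gibbs samplers all qualify when started in equilibrium. *The Gibbs sampler* means the one that redraws all of $A$ and all of $B$ in turn. The Monte Carlo error is

$$\mathcal E_T=\mathbb E\Big|\frac1T\sum_{t=1}^TX_t-E_YX\Big|^2,\qquad X_t=A_tB_t^\top .$$

## 3 The Cost of Breaking the Symmetry

### 3.1 A Lower Bound for Every Prior

Put

$$\kappa=\gamma_1\gamma_N\Big(\sum_{k=1}^r\sigma_k^{-2}\Big)^{1/2}.$$

**Theorem 2 (Trade-off).** *For every prior, every $\Lambda$ and every $\tau>0$,*

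$$\sqrt{RL}\ \ge\ \frac\kappa\tau\big(1-R-5\sqrt r\,\delta\big)-\sqrt{\delta\mathcal V}. \tag{2}$$

*For every alternating sampler and every $T\ge1$,*

$$\sqrt{R\,\mathcal E_T}\ \ge\ \frac\kappa\tau\big(1-R-5\sqrt r\,\delta\big)-3\sqrt{T\delta\mathcal V}. \tag{3}$$

The proof is in Appendix A. Rotating $u_k$ and $v_k$ through half a turn restores the data but exchanges the basins, so the posterior preference must reverse along the way. The rate at which it changes is $\tau\operatorname{Cov}_Y(s,\mathcal P_\Lambda X)$, which is non-zero only if the basins disagree about $X$.

### 3.2 The Low-Noise Limit

In the rest of Section 3 and in Section 4, all entries are observed, and $\tau\to\infty$ with the dimensions, $\Sigma$ and the prior fixed.

The rank-$r$ matrices form a $d$-dimensional manifold $\mathcal M$ with the Frobenius metric. A full-rank pair $(A,B)$ determines $X$ together with an orientation of its column space, and hence a point of a double cover of $\mathcal M$. Call a prior *regular* if:

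1. it has a density $p$ with $ce^{-C|Z|^2}\le p(Z)\le Ce^{-c|Z|^2}$;
2. its image on the double cover has a positive $C^1$ density.

Near $X_*$ the two sheets of the cover are $s=\pm1$. Denote their densities by $w_\pm$, put $h=\frac12\log(w_+/w_-)$, and define

$$R_0=\mathbb E\operatorname{sech}^2h(X_*),\qquad L_0=\mathbb E\big[\operatorname{sech}^2h(X_*)\,|\nabla h(X_*)|^2\big].$$

**Theorem 3 (Exact error of the Gibbs sampler).** *For a regular prior, as $\tau\to\infty$:*

*(a) $\delta\le Ce^{-c\tau}$, $\tau\mathcal V\to d$, $R\to R_0$ and $\tau^2L\to L_0$.*

*(b) For each $\alpha>0$ there is $C_\alpha$ such that, for large $\tau$, the Gibbs sampler satisfies $\sqrt{\mathcal E_T}\le\sqrt L+\tau^{-\alpha}$ for all $T\ge\tau^{C_\alpha}$.*

*(c) The Gibbs sampler satisfies $\tau^2\mathcal E_T\to L_0$, uniformly over $\tau^C\le T\le e^{c\tau}$.*

The proof is in Appendix B. Part (a) and (2) give

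$$R_0L_0\ge\kappa^2(1-R_0)^2. \tag{4}$$

To compute $h$, choose an orthonormal basis $O$ of the column space of $X$ that depends smoothly on that space and equals $U$ at $X_*$. Then $A=OW$ and $B=X^\top OW^{-\top}$, with $s=\operatorname{sign}\det W$. Use the column space, $X^\top O$ and $W$ as coordinates. The Jacobians for $A$ and $B$ are $|\det W|^{m-r}$ and $|\det W|^{-n}$. Up to a common smooth positive factor,

$$w_\pm(X)=\int_{\pm\det W>0}p\big(OW,\;X^\top OW^{-\top}\big)\,|\det W|^{m-r-n}\,dW. \tag{5}$$

For a Gaussian prior, the integrand and its derivatives in $X$ are locally bounded by $Ce^{-c|W|^2-c|W^{-1}|^2}$. Gaussian priors are therefore regular.

**Corollary 4 (Exponential slowdown).** *Fix $D_a,D_b$, and let $\tau$ be large. If $M_a=M_b=0$, the Gibbs sampler has $\mathcal E_T\le\tau^{-2\alpha}$ for $T\ge\tau^{C_\alpha}$. For every $M_b$ and Lebesgue-almost every $M_a$, every alternating sampler has $\mathcal E_T\ge c\tau^{-2}$ for all $T\le e^{c\tau}$.*

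*Proof.* The first claim is Theorem 3(b) with $L=0$.

For the second, fix $U,V,M_b$. By (5), $w_+(X_*)-w_-(X_*)$ is a positive multiple of

$$\int\operatorname{sign}(\det W)\,e^{\langle U^\top M_aD_a,\,W\rangle}\rho(dW),$$

where $\rho$ has a positive density with Gaussian tails and does not depend on $M_a$. This is the Laplace transform of a non-zero signed measure. It is analytic in $M_a$ and not identically zero, so it vanishes on a null set. By Fubini's theorem, $R_0<1$ for almost every $M_a$. Now apply (3) and Theorem 3(a). ∎

The second claim applies almost surely to means drawn independently from a density, as in the experiments of De et al.

### 3.3 Optimal Priors

For a class $\mathcal C$ of regular priors, define

$$\operatorname{price}(\mathcal C)=\lim_{\varepsilon\downarrow0}\ \inf\{R_0L_0:\ \Pi\in\mathcal C,\ R_0\le\varepsilon\}.$$

By Theorem 3(c), this is the best constant that the class achieves in $\mathcal E_T\approx\operatorname{price}/(\tau^2R)$ as the symmetry disappears. By (4), every class has price at least $\kappa^2$.

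**Theorem 5 (Gaussian means).** *Let $\Sigma=\sigma I$, and let $\mathcal G$ consist of the Gaussian priors with $\operatorname{rank}M_a=r$, $M_b=0$ and arbitrary precisions. Then*

$$\operatorname{price}(\mathcal G)=\frac{\gamma_r^2\gamma_N^2}{\sigma^2}=\frac{\pi\gamma_r^2}{2r}\,\kappa^2 .$$

The proof is in Appendix C. The factor $\pi\gamma_r^2/(2r)$ equals $1$ when $r=1$. In higher rank a different construction removes it.

Let $A_1,\dots,A_J$ be the first $J=\lfloor m/r\rfloor$ disjoint blocks of $r$ consecutive rows of $A$. Let $p_0$ be the standard normal density, let $M\in\mathbb R^{m\times r}$ have rank $r$, and let $dQ$ be normalized Haar measure. For $K>0$, define

$$\omega(A)=\frac{\sum_j\det A_j}{\sqrt{\det A^\top A}},\qquad p_K(A,B)=p_0(A,B)\,\big(1+\tanh K\omega(A)\big)\,\frac{e^{\langle M,A\rangle}}{\int_{SO(r)}e^{\langle M,AQ\rangle}dQ}.$$

**Theorem 6 (Sharpness).** *Let $m\ge r+2$ and let $\Sigma$ be arbitrary. Then $p_K$ is a regular prior. It gives the same posterior for $X$ as $p_0$, and no $W\ne I$ preserves its posterior for $(A,B)$. Moreover $R_0\to0$ as $K\to\infty$, and for every $K$,*

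$$R_0L_0\le\theta_{m,r}\,\kappa^2 .$$

*Here $\theta_{m,2}=1$ for even $m$, and $\theta_{m,r}\to1$ as $m\to\infty$ for each fixed $r$.*

The proof is in Appendix D.

**Corollary 7.** *The class of all regular priors has price exactly $\kappa^2$ if $r=1$, or if $r=2$ and $m$ is even. For fixed $r$ and $m\to\infty$, its price is $(1+o(1))\kappa^2$. No class has a lower price than Gaussian priors in rank one. For $\Sigma=\sigma I$, no class improves on them by a factor of $\pi/2$ in any rank.*

*Proof.* Combine (4), Theorems 5 and 6, and $\gamma_r^2<r$. ∎

## 4 Worked Examples

### 4.1 Example 1: A Small Matrix

Take $m=n=4$ and $r=2$, the dimensions of the first experiment of De et al. Since $\gamma_1\gamma_2=1$, the optimal price is exactly $\sigma_1^{-2}+\sigma_2^{-2}$. For $\Sigma=I$ it equals $2$, while the class $\mathcal G$ has price $\pi^2/4\approx2.47$. In other ranks, Theorem 5 gives the following ratios.

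| $r$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\operatorname{price}(\mathcal G)/\kappa^2$ | $1$ | $\pi^2/8$ | $4/3$ | $9\pi^2/64$ | $\pi/2$ |

### 4.2 Example 2: Effective Sample Size

The ratio $\mathcal V/\mathcal E_T$ is the number of independent draws that would estimate $E_YX$ as well as the chain does. For a regular prior with $R_0<1$, Theorem 3 and (4) show that the Gibbs sampler satisfies

$$\frac{\mathcal V}{\mathcal E_T}\le(1+o(1))\,\frac d{\kappa^2}\,\frac{\tau R_0}{(1-R_0)^2}\qquad(\tau^C\le T\le e^{c\tau}).$$

For $\Sigma=\sigma I$, fixed $r$ and $m=n\to\infty$, the factor $d/\kappa^2$ tends to $\pi\sigma^2$. The effective sample size thus stops growing over an exponentially long range of run lengths, and its ceiling falls as more symmetry is removed.

## 5 Conclusion

A prior can resolve the reflection ambiguity of a factorization only by making the two basins disagree about the matrix. We have found the sharp constant in this trade-off, and shown that tuned Gaussian means leave little room for improvement.

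These results are consistent with the experiments of De et al. Their priors can improve mixing of the factors within a basin, and an error floor of order $\tau^{-2}$ lies below the posterior variance, which has order $\tau^{-1}$. Our bound on $\mathcal E_T$ concerns a single chain started in equilibrium. It does not cover data-dependent priors or moves that reflect both factors at once, such as those of Kitagawa and Kuang (2025).

For $r\ge2$ and $\Sigma=\sigma I$, Gaussian priors with means on both factors have a price between $\kappa^2$ and the value in Theorem 5. We have not determined it.

## Appendix A. Proof of Theorem 2

The averaging over half-circles below is in the spirit of Crofton's formula and the Maurey–Pisier rotation argument (Pisier, 1986). Writing a posterior derivative as a covariance is also standard; see Giordano, Broderick and Jordan (2018). We write $\delta_Y,\mathcal V_Y,L_Y,\mathcal E_{T,Y}$ for the quantities of Section 2 conditioned on $U,V,\Xi$.

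**Step 1: a loop that exchanges the basins.** Fix $k$. Given $U,V$, draw independent uniform unit vectors $w\perp\operatorname{col}U$ and $z\perp\operatorname{col}V$. For $t\in[0,\pi]$, replace the $k$-th columns by

$$u(t)=u_k\cos t+w\sin t,\qquad v(t)=v_k\cos t+z\sin t.$$

Keeping $\Xi$ fixed, this defines $U(t),V(t),X_*(t),Y(t)$. The frames $[U,w]$ and $[V,z]$ are uniform, so the law of $(U(t),u'(t),V(t),v'(t),\Xi)$ does not depend on $t$. Also $X_*'=\sigma_k(u'v^\top+uv'^\top)$ has operator norm $\sigma_k$.

Let $\phi(x)=\min\{1,(2-2x/\sigma_r)_+\}$, and set

$$g_t(Z)=\operatorname{sign}\det(U(t)^\top A)\;\phi\big(\|X-X_*(t)\|\big).$$

By Proposition 1, the sign is locally constant in $t$ wherever the cutoff is positive. Thus $g_t(Z)$ is Lipschitz in $t$, and almost everywhere

$$|\partial_tg_t|\le\frac{2\sigma_k}{\sigma_r}\,\mathbf 1\{\|X-X_*(t)\|\ge\sigma_r/2\}.$$

Put $f(t)=E_{Y(t)}g_t$ and $G_t=\operatorname{Cov}_{Y(t)}(g_t,\mathcal P_\Lambda X)$. Since $Y(\pi)=Y(0)$ and $g_\pi=-g_0$, we have $f(\pi)=-f(0)$.

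The density $d\Pi_{Y(t)}/d\Pi$ and its $t$-derivative are bounded in $(t,Z)$. Its logarithmic derivative is $\tau\langle X_*'(t),\mathcal P_\Lambda X-E_{Y(t)}\mathcal P_\Lambda X\rangle$. The product rule and Fubini's theorem give

$$2|f(0)|\le\int_0^\pi\Big(\tau\,|\langle X_*'(t),G_t\rangle|+\frac{2\sigma_k}{\sigma_r}\,\delta_{Y(t)}\Big)dt.$$

The law of the integrand does not depend on $t$. Writing $f=f(0)$ and $G=G_0$, which do not depend on $k,w,z$, we obtain

$$\frac2\pi\,\frac{\mathbb E|f|}{\sigma_k}\le\tau\,\mathbb E\big|w^\top Gv_k+z^\top G^\top u_k\big|+\frac{2\delta}{\sigma_r}. \tag{6}$$

**Step 2: averaging over loops.** Set

$$x_k=|(I-UU^\top)Gv_k|,\qquad y_k=|(I-VV^\top)G^\top u_k|,\qquad \ell_k^2=x_k^2+y_k^2.$$

These are the norms of mutually orthogonal parts of $G$, so $\sum_k\ell_k^2\le|G|^2$.

Condition on $U,V,\Xi$. Then $w^\top Gv_k+z^\top G^\top u_k$ has the law of the first coordinate of $\zeta=x_k\tilde w+y_k\tilde z$. Here $\tilde w$ is a uniform unit vector in $\mathbb R^N$, and $\tilde z$ consists of the first $N$ coordinates of an independent uniform unit vector in $\mathbb R^{n-r}$.

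The vector $\zeta$ is orthogonally invariant, with second moment at most $\ell_k^2$. For any orthogonally invariant vector in $\mathbb R^N$, the mean of $|\zeta_1|$ is a fixed multiple of the mean of $|\zeta|$. The Gaussian case identifies this multiple as $\gamma_1/\gamma_N$. The expectation on the right of (6) is therefore at most $(\gamma_1/\gamma_N)\mathbb E\ell_k$. Using $\gamma_1^2=2/\pi$,

$$\gamma_1\gamma_N\,\sigma_k^{-1}\,\mathbb E|f|\le\tau\,\mathbb E\ell_k+\pi\gamma_1\gamma_N\,\delta/\sigma_r .$$

Take Euclidean norms over $k$. Minkowski's inequality and $\gamma_1\gamma_N/\sigma_r\le\kappa$ give

$$\kappa\,\mathbb E|f|\le\tau\,\mathbb E|G|+\pi\sqrt r\,\kappa\delta .$$

Next, $|g_0-s|\le\mathbf 1\{\|X-X_*\|\ge\sigma_r/2\}$. Hence $\mathbb E|f|\ge\mathbb E|b|-\delta\ge1-R-\delta$, and $|G|\le|\operatorname{Cov}_Y(s,X)|+\sqrt{\delta_Y\mathcal V_Y}$. It follows that

$$\mathbb E|\operatorname{Cov}_Y(s,X)|\ge\frac\kappa\tau\big(1-R-5\sqrt r\,\delta\big)-\sqrt{\delta\mathcal V}. \tag{7}$$

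**Step 3: from covariance to error.** Since $s$ takes two values, $E_Y[X\mid s]$ is the linear regression of $X$ on $s$. Therefore

$$|\operatorname{Cov}_Y(s,X)|^2=(1-b^2)L_Y. \tag{8}$$

Cauchy–Schwarz and (7) now give (2).

For an alternating sampler, write $s_t=s(Z_t)$. By Proposition 1 and a union bound, $s_1=\dots=s_T$ with conditional probability at least $1-T\delta_Y$. The conditional mean of $(s_1-b)(X_t-E_YX)$ is thus within $2\sqrt{T\delta_Y\mathcal V_Y}$ of $\operatorname{Cov}_Y(s,X)$. Averaging over $t$ and applying Cauchy–Schwarz gives

$$\sqrt{(1-b^2)\,\mathcal E_{T,Y}}\ge|\operatorname{Cov}_Y(s,X)|-2\sqrt{T\delta_Y\mathcal V_Y}. \tag{9}$$

Take expectations, apply Cauchy–Schwarz again, and use (7) to obtain (3). ∎

## Appendix B. Proof of Theorem 3

Steps 1 and 2 prove (a) by Laplace's method. Steps 3 and 4 prove (b) and (c) through a weak Poincaré inequality; see Andrieu et al. (2022) for this technique. All constants are uniform in $U,V$ by compactness.

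**Step 1: tails.** Let $\Delta=\sqrt\tau(X-X_*)$, and let $\nu_\tau$ be $\tau^{d/2}$ times its prior law. For $\tau\ge1$, regularity gives $\nu_\tau(|\Delta|\le t)\le Ct^d$ for all $t>0$, and $\nu_\tau(|\Delta|\le1)\ge c$.

The posterior of $\Delta$ is proportional to $e^{-|\Delta-\Xi|^2/2}\nu_\tau$. With $\xi=1+|\Xi|$, its normalizing constant is at least $ce^{-\xi^2/2}$. If $|\Delta|\ge4\xi$, then $|\Delta-\Xi|^2-\xi^2\ge|\Delta|^2/2$. Hence

$$\Pi_Y(|\Delta|\ge t)\le Ce^{-t^2/8}\qquad(t\ge4\xi). \tag{10}$$

This gives $E_Y|\Delta|^2\le C\xi^2$ and $\delta\le Ce^{-c\tau}$.

**Step 2: limits.** Fix $U,V,\Xi$. The measures $\nu_\tau$ converge vaguely to a positive multiple of Lebesgue measure on the tangent space of $\mathcal M$ at $X_*$. By (10), the posterior of $\Delta$ converges, with all moments, to a Gaussian on that space with identity covariance.

Let $\beta(X)$ be the prior mean of $s$ given $X$. It is also the posterior mean given $X$, because the likelihood depends only on $X$. It is bounded and equals $\tanh h$ near $X_*$. Thus $\sqrt\tau(\beta(X)-\beta(X_*))$ is bounded by $C|\Delta|$, and equals $\langle\nabla\beta(X_*),\Delta\rangle+o(1)$ uniformly for bounded $\Delta$. Consequently

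$$b\to\beta(X_*),\qquad\tau\operatorname{Cov}_Y(s,X)\to\nabla\beta(X_*),\qquad\tau\mathcal V_Y\to d.$$

By (8), $\tau^2L_Y\to\operatorname{sech}^2h\,|\nabla h|^2$ evaluated at $X_*$.

To take expectations, note that $|b-\beta(X_*)|\le C\xi/\sqrt\tau$, and that $|\beta(X_*)|$ is bounded away from $1$. If $\tau\ge C'\xi^2$ for a large constant $C'$, then $1-b^2\ge c$, and (8) gives $\tau^2L_Y\le C\xi^4$. Otherwise $\tau^2L_Y\le\tau^2\mathcal V_Y\le C\tau\xi^2\le C\xi^4$. Dominated convergence proves (a).

**Step 3: an inequality within the basins.** Fix a large $q$; constants may now depend on it. Choose $a$ so that $\xi^2\le a\log\tau$ with probability at least $1-\tau^{-q}$. Since $\mathcal E_{T,Y}\le\mathcal V_Y$, the exceptional event contributes $O(\tau^{-q/2})$ to $\mathcal E_T$. We work outside it.

Put $\ell=a'\sqrt{\log\tau}$. Let $\Omega_\pm$ be the set of $Z$ such that $s=\pm1$, $|\Delta|\le\ell$, and all singular values of $A$ lie in $[1/\ell,\ell]$. For large $a'$ and $\tau$, these sets have three properties.

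- *Each is connected.* In the coordinates of (5), it is the product of a small ball in $\mathcal M$ and the connected set of $W$ with the given determinant sign and singular value bounds.
- *Their union has posterior mass at least $1-\tau^{-q}$.* Outside it, either $|\Delta|>\ell$ or $|Z|\ge c\ell$, because $\sigma_r(X)\le\sigma_r(A)\|B\|$. The first event is controlled by (10). The second is controlled by the Gaussian tail of the prior, since $d\Pi_Y/d\Pi\le\tau^C$ with $C$ independent of $a'$.
- *Within distance $O(1/\tau)$ of them, the posterior density lies in $[\tau^{-C},\tau^C]$.* Indeed, there $|Z|\le C\ell$ and $\sqrt\tau|X-Y|\le C\ell$.

Let $P_A,P_B$ be the posterior conditional expectations given $A$ and given $B$. With norms in $L^2(\Pi_Y)$, set

$$\mathcal D(F)=\|F-P_AF\|_2^2+\|F-P_BF\|_2^2.$$

Cover $\Omega_+$ by those open cubes of side $2/\tau$, centered on the grid of mesh $1/\tau$, that meet it. There are at most $\tau^C$ cubes, their intersection graph is connected, and intersecting cubes share volume at least $\tau^{-C}$.

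On one cube $\mathcal Q$, let $F_{\mathcal Q}$ be the Lebesgue average of a bounded function $F$. The Efron–Stein inequality and the least-squares property of conditional expectation give

$$\int_{\mathcal Q}(F-F_{\mathcal Q})^2dZ\le\int_{\mathcal Q}\big[(F-P_AF)^2+(F-P_BF)^2\big]dZ\le\tau^C\mathcal D(F).$$

Averages on intersecting cubes therefore differ by at most $\tau^C\mathcal D(F)^{1/2}$. Sum these differences along paths of cubes, and do the same for $\Omega_-$. Adding the contribution from outside $\Omega_+\cup\Omega_-$ yields

$$\|F-E_Y[F\mid s]\|_2^2\le\tau^{C_1}\mathcal D(F)+4\tau^{-q}\|F\|_\infty^2. \tag{11}$$

**Step 4: the Gibbs sampler.** Let $x$ be an entry of $X-X_*$ clipped to $[-1,1]$. By (10), clipping changes it by $O(e^{-c\tau})$ in $L^2$. Put $F=x-E_Y[x\mid s]$, so that $|F|\le2$.

Let $F_j$ be the result of $j$ alternating applications of $P_A$ and $P_B$, starting with either. For $j\ge1$ we have $\mathcal D(F_j)=\|F_j\|_2^2-\|F_{j+1}\|_2^2$. With $j_0=\lceil\tau^{C_1+q}\rceil$, some $1\le j\le j_0$ therefore has $\mathcal D(F_j)\le4/j_0$.

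For this $j$, let $e(s)=E_Y[F_j\mid s]$. Run the Gibbs sampler in the corresponding order. Since $E_Y[F\mid s]=0$,

$$\|e\|_2^2=E_Y\big[(e(s_1)-e(s_{j+1}))F(Z_{j+1})\big]\le8(j_0+1)\delta_Y=O(e^{-c\tau}).$$

By (11) and monotonicity, $\|F_i\|_2^2\le C\tau^{-q}$ for all $i\ge j_0$. Autocovariances of $F$ at such lags are $O(\tau^{-q/2})$. The $T$-step average of $F$ thus has second moment at most $8j_0/T+C\tau^{-q/2}$.

By convexity, the $T$-step average of $E_Y[X\mid s]-E_YX$ has second moment at most $L_Y$. Summing over entries and using the triangle inequality gives $\sqrt{\mathcal E_T}\le\sqrt L+C\tau^{-q/4}$ for $T\ge j_0\tau^q$. This proves (b), and with it the upper bound in (c).

For the lower bound in (c), take any $T=T(\tau)\le e^{c\tau}$ with $c<\sigma_r^2/32$. For fixed $U,V,\Xi$, the last term of (9) is exponentially small by (10). Step 2 and Fatou's lemma give $\liminf\tau^2\mathcal E_T\ge L_0$. ∎

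## Appendix C. Proof of Theorem 5

Rescaling the factors reduces the theorem to $\sigma=1$. Let $M_0$ be the first $r$ columns of $I_m$, and put $H=U^\top M_0$. We use two published facts.

**(F1)** (James, 1954.) With $q=\min(r,N)$, the $q$ smallest singular values $c_1>\dots>c_q$ of $H$ have a joint density on $(0,1)^q$ of the form

$$\varrho(c)\propto\prod_{i<j}(c_i^2-c_j^2)\prod_i(1-c_i^2)^{(m-2q-1)/2}.$$

The other singular values equal $1$.

**(F2)** (Bürgisser and Lerario, 2020, Theorem 4.2.) In the Grassmannian of $r$-planes in $\mathbb R^m$, the area of the hypersurface $\{\det H=0\}$ divided by the total volume is $\gamma_r\gamma_N/2$. The distance to this hypersurface is $\arcsin c_q$, so in terms of tube volumes,

$$\int\varrho(c_1,\dots,c_{q-1},0)\,dc_1\cdots dc_{q-1}=\gamma_r\gamma_N.$$

The square root of our ratio $\pi\gamma_r^2/(2r)$ also occurs in their bound on the expected degree of the Grassmannian.

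Let $\Phi_\pm(D)$ be the Haar average of $e^{\langle D,Q\rangle}$ over orthogonal $Q$ with $\det Q=\pm1$, and put $\psi=\frac12\log(\Phi_+/\Phi_-)$. For orthogonal $Q_1,Q_2$ we have $\psi(Q_1DQ_2)=\det(Q_1Q_2)\psi(D)$. Thus $|\psi|$ and $|\nabla\psi|$ depend only on singular values, and $\psi$ vanishes on singular matrices.

**Lemma 8.** *Let $D=\operatorname{diag}(d_1,\dots,d_{r-1},t)$ with $d_i\ge t\ge0$. Then $|\nabla\psi(D)|\le\sqrt r$ and $\operatorname{sech}^2\psi(D)\le Ce^{-t}$, where $C$ depends only on $r$. If all $d_i\to\infty$ with $t$ fixed, then $\psi(D)\to t$ and $|\nabla\psi(D)|\to1$.*

*Proof.* The gradient is half the difference between the means of $Q$ under the two tilted Haar measures, which gives the first bound. As the $d_i$ grow, these measures concentrate at $I$ and at $\operatorname{diag}(1,\dots,1,-1)$. Hence $\nabla\psi\to e_re_r^\top$, and integrating from $t=0$ gives $\psi\to t$.

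For the remaining bound, write $D=D_0+tI$. Since $D_0$ is singular, $\Phi_+(D_0)=\Phi_-(D_0)$. Since $\operatorname{tr}Q\le r-2$ when $\det Q=-1$,

$$\Phi_-(D)\le e^{(r-2)t}\Phi_+(D_0).$$

We bound $\Phi_+(D)$ by Wiener's device for positive definite functions. On $SO(r)$, the kernel

$$e^{\langle D_0,Q_1^\top Q_2\rangle}=\exp\big\langle Q_1D_0^{1/2},Q_2D_0^{1/2}\big\rangle$$

is positive semidefinite. Constants are eigenfunctions, with eigenvalue $\Phi_+(D_0)$. Choose a neighborhood of $I$, of Haar measure $\mu>0$, such that $\operatorname{tr}(Q_1^\top Q_2)\ge r-1$ for any two of its elements. Testing the kernel on its indicator gives

$$\mu^2\Phi_+(D_0)\le\mu\int_{\operatorname{tr}Q\ge r-1}e^{\langle D_0,Q\rangle}dQ .$$

Therefore $\Phi_+(D)\ge\mu e^{(r-1)t}\Phi_+(D_0)$, and so $e^{2\psi(D)}\ge\mu e^t$. Finally, $\operatorname{sech}^2\psi\le4e^{-2\psi}$. ∎

The rest of the proof follows the Modica–Mortola pattern (Modica, 1987), in which a perimeter gives the lower bound and a $\tanh$ profile attains it.

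**Step 1: the lower bound.** Take a prior in $\mathcal G$. After a rotation of $\mathbb R^m$, we may assume $\operatorname{col}M_a=\operatorname{col}M_0$. At $X_*$, the integrand of (5) is $e^{\langle U^\top M_aD_a,W\rangle}$ times a function of $W$ that does not depend on $U,V$ and is invariant under $W\mapsto QW$ for orthogonal $Q$. So $\beta=\tanh h(X_*)$ is a smooth function of the oriented column space of $U$.

If $\det H=0$, some reflection $Q$ fixes $U^\top M_a$. Substituting $QW$ for $W$ then shows that $\beta=0$. Hence $\tilde\beta=|\beta|\operatorname{sign}\det H$ is Lipschitz on the oriented Grassmannian, and $|\nabla\tilde\beta|=|\nabla\beta|$ almost everywhere.

The map $\dot U\mapsto\dot UV^\top$ is an isometry, so Cauchy–Schwarz gives

$$\sqrt{R_0L_0}\ge\mathbb E\big[\operatorname{sech}^2h\,|\nabla h|\big]\ge\mathbb E|\nabla\tilde\beta|.$$

Also $\mathbb E|\tilde\beta-\operatorname{sign}\det H|=\mathbb E(1-|\beta|)\le R_0$. The function $\operatorname{sign}\det H$ jumps by $2$ across almost every point of the hypersurface in (F2). Total variation is lower semicontinuous in $L^1$, so $\liminf\sqrt{R_0L_0}\ge\gamma_r\gamma_N$ along any sequence with $R_0\to0$.

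**Step 2: large prior precision.** Take $D_a=D_b=\lambda I$ and $M_a=(K/\lambda)M_0$. Put $S=O^\top XX^\top O$, which equals $I$ at $X_*$. In (5), substitute $W=S^{1/4}PQ$ with $P$ positive definite and $Q$ orthogonal. Then

$$|A|^2+|B|^2=\operatorname{tr}\big(S^{1/2}(P-P^{-1})^2\big)+2\operatorname{tr}S^{1/2}.$$

Up to a common factor,

$$w_\pm=\int\Phi_\pm\big(KPS^{1/4}O^\top M_0\big)\,\rho_{\lambda,S}(dP).$$

The probability measure $\rho_{\lambda,S}$ has density proportional to $\exp\big(-\frac\lambda2\operatorname{tr}(S^{1/2}(P-P^{-1})^2)\big)$ times a fixed positive Jacobian factor. That factor is polynomially bounded in $P$ and $P^{-1}$.

Let $\lambda\to\infty$ with $K$ fixed and $S=I$. By Laplace's method, $P\to I$ with bounded exponential moments, and $\lambda|P-P^{-1}|^2$ stays bounded in $L^2$. Differentiating $\rho_{\lambda,S}$ in $S$ produces the covariance of $\Phi_\pm(KPH)$ with a quantity bounded by $C\lambda|P-P^{-1}|^2$. This covariance tends to zero, because $\Phi_\pm(KPH)$ converges to a constant in $L^2$.

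Thus $h$ and $\nabla h$ at $X_*$ converge, uniformly in $U,V$, to the value and gradient of

$$h_K(X)=\psi\big(KS^{1/4}O^\top M_0\big).$$

Tangent vectors at $X_*$ have the orthogonal decomposition $\dot UV^\top+U\Gamma V^\top+U\dot V^\top$, with $U^\top\dot U=V^\top\dot V=0$. We may choose $O$ so that $\dot O=\dot U$, and then $\dot S=\Gamma+\Gamma^\top$. With $G=\nabla\psi(KH)$, the chain rule gives

$$K^{-2}|\nabla h_K|^2=|G|^2-|HG^\top|^2+\tfrac1{16}|GH^\top+HG^\top|^2\le|G|^2 .$$

**Step 3: large $K$.** By Step 2, the limits $R_K,L_K$ of $R_0,L_0$ as $\lambda\to\infty$ satisfy

$$R_K=\mathbb E\operatorname{sech}^2\psi(KH),\qquad L_K\le K^2\,\mathbb E\big[\operatorname{sech}^2\psi(KH)\,|\nabla\psi(KH)|^2\big].$$

By Lemma 8, the event $c_q>1/2$ contributes an amount exponentially small in $K$. On its complement, (F1) gives $\varrho(c)\le C\varrho(c_1,\dots,c_{q-1},0)$. Substitute $c_q=t/K$. Lemma 8, (F2) and dominated convergence give

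$$KR_K\to\gamma_r\gamma_N\int_0^\infty\operatorname{sech}^2t\,dt=\gamma_r\gamma_N,\qquad\limsup_{K\to\infty}L_K/K\le\gamma_r\gamma_N .$$

Choosing $\lambda$ large enough for each $K$ shows that $\operatorname{price}(\mathcal G)\le\gamma_r^2\gamma_N^2$. ∎

## Appendix D. Proof of Theorem 6

**Step 1: the induced law.** The function $\omega$ is bounded by the Cauchy–Binet formula, and $\omega(AW)=\operatorname{sign}(\det W)\,\omega(A)$. The last factor of $p_K$ lies between $e^{-2|M||A|}$ and $e^{2|M||A|}$. The first regularity condition follows.

The action $(A,B)\mapsto(AQ,BQ)$ of $SO(r)$ preserves $X$, the orientation, and the first two factors of $p_K$. The last factor averages to $1$ over each orbit, so it does not affect $w_\pm$. If $w_0$ is the common sheet density of $p_0$, then

$$w_\pm=w_0\,\big(1\pm\tanh K\omega(O)\big).$$

Thus $p_K$ is a regular probability density with $h=K\omega(O)$. It gives $X$ the same prior as $p_0$, and hence the same posterior.

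Suppose $W$ preserves the posterior, and hence $p_K$. The dependence on $B$ forces $W$ to be orthogonal. Letting $A\to0$ along a ray on which $\omega\ne0$ forces $\det W=1$. The last factor then gives $MW^\top=M$, so $W=I$.

**Step 2: the trade-off.** Let $a_k$ be the gradient of the polynomial $\sum_j\det U_j$ with respect to the column $u_k$. This polynomial is multilinear and alternating in the columns. So $\omega(U)=a_k^\top u_k$, and $a_k$ depends only on the other columns and is orthogonal to them.

A tangent vector $\dot X$ moves the column space with velocity $(I-UU^\top)\dot XV\Sigma^{-1}$. Therefore

$$|\nabla h(X_*)|^2\le K^2\sum_k\sigma_k^{-2}|a_k|^2.$$

Given the other columns, $u_k$ is a uniform unit vector in a space of dimension $N+1\ge3$. Each coordinate of such a vector has density at most $\gamma_1\gamma_N/2$, its value at zero. Since $\int_{\mathbb R}\operatorname{sech}^2=2$,

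$$\mathbb E\big[\operatorname{sech}^2K\omega(U)\ \big|\ (u_i)_{i\ne k}\big]\le\frac{\gamma_1\gamma_N}{K|a_k|}.$$

All the $|a_k|$ have the same law, so

$$R_0\le\frac{\gamma_1\gamma_N}K\,\mathbb E|a_1|^{-1},\qquad L_0\le K\gamma_1\gamma_N\,\mathbb E|a_1|\sum_k\sigma_k^{-2}.$$

This proves $R_0L_0\le\theta_{m,r}\kappa^2$ with $\theta_{m,r}=\mathbb E|a_1|\cdot\mathbb E|a_1|^{-1}$. It also gives $R_0\to0$ once we know that $\theta_{m,r}$ is finite.

**Step 3: the constant.** For $r=1$, the vector $a_1$ is constant and $\theta_{m,1}=1$. For $r\ge2$, let $U'$ be $U$ without its first column. The Cauchy–Binet formula gives

$$|a_1|^2=\sum_{j=1}^J\det(U_j'^\top U_j').$$

If $r=2$ and $m$ is even, this equals $|u_2|^2=1$, so $\theta_{m,2}=1$.

In general, write $U'=G(G^\top G)^{-1/2}$, where $G$ is a standard normal $m\times(r-1)$ matrix. Then $U'$ is independent of $G^\top G$, and

$$|a_1|^2\det(G^\top G)=\sum_{j=1}^J\Theta_j,\qquad\Theta_j=\det(G_j^\top G_j).$$

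Every positive random variable $\eta$ satisfies $\mathbb E\eta\cdot\mathbb E\eta^{-1}\ge1$. Apply this to $\eta=\det(G^\top G)^{1/2}$ and use independence. With $\bar\Theta=J^{-1}\sum_j\Theta_j$, we get

$$1\le\theta_{m,r}\le\mathbb E\bar\Theta^{1/2}\cdot\mathbb E\bar\Theta^{-1/2}.$$

The $\Theta_j$ are independent. By Gram–Schmidt, each is a product of independent chi-squared variables with $2,\dots,r$ degrees of freedom. So $\Theta_j$ and $\Theta_j^{-1/2}$ are integrable.

By Jensen's inequality, $\bar\Theta^{-1/2}\le J^{-1}\sum_j\Theta_j^{-1/2}$, which is uniformly integrable in $J$. Also $\bar\Theta^{1/2}$ is bounded in $L^2$. Hence $\theta_{m,r}$ is finite, and the law of large numbers gives $\theta_{m,r}\to1$ as $m\to\infty$. ∎
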